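\documentclass[11pt,oneside]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vari}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\allowdisplaybreaks

\title{Near-records and the projective Principal Component Analysis
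of H\"usler--Reiss distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semi-group approach of Schlather and Reinbott defines a Principal
Component Analysis (PCA) for max-stable vectors, but it has no eigenvalues
that tell how many components are needed. We characterize this number for
all H\"usler--Reiss distributions and for the projective PCA, in which the
scores are free and the approximation never exceeds the given vector.
Rescale the margins so that every coordinate comes within a factor
$e^{-\eps}$ of the largest one with a probability as high as possible.
For small $\eps$, the reciprocal of this probability is the number of
components needed for an error $\eps$ in every coordinate, up to an exponent
$1+\eta$ and to factors $C/\eta$ in the number and in the error. Here
$\eta\in(0,1]$ is arbitrary and $C$ is universal. Principal vectors that
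attain the bound are constructed from one concave maximization by random
sampling. The same number governs the tropical PCA. We also show that $p$
components can be replaced by a partition of the coordinates into
$O(p^{2+\eta})$ clusters, at the price of a factor in the error that depends
only on $\eta$. The exponent $2$ cannot be lowered.
\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) goes back to \cite{pearson}. Although it
is a non-convex approximation problem, it has a complete solution: the
eigenvalues of the covariance matrix tell how many components a given
accuracy requires, and the eigenvectors provide them \citep{EY}.

Several versions of the PCA exist for extreme values. \cite{CT} and \cite{DS}
decompose a matrix of second moments of the angular measure, see \cite{CSW}
for an overview and \cite{BB} for related linear factor models. \cite{SR}
replace the sum by the maximum and approximate a max-stable vector by a
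max-linear combination of $p$ principal vectors. They show that an optimal
approximation exists and leave its computation open. \cite{RJ} require the
scores to be max-linear in the data; they characterize perfect reconstruction
and prove consistency. The tropical PCA \citep{YZZ,PYZ} fits max-linear spans
in Hilbert's projective metric. None of the works on the max-linear versions
says how the error depends on $p$, or how nearly optimal principal vectors
can be found.

We treat both questions for the distributions of \cite{HR}. These are the
extremal counterparts of the Gaussian distributions and include all
finite-dimensional margins of Brown--Resnick processes \citep{KSH}. We leave
the scores free, as \cite{SR} do, and impose one condition that the classic
PCA satisfies automatically: explained variation and error shall add up to
the total variation. For max-stable vectors this means that the approximation
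never exceeds the given vector. We call this PCA projective.

Let $X$ be a H\"usler--Reiss vector with standard margins, and let $N(\eps)$
be the number of components that the projective PCA needs for an error of at
most $\eps$ in every coordinate. Our main result, Theorem~\ref{thm:main},
compares $N(\eps)$, for small $\eps$, with the number $M(\eps)$ given by
$$
\frac1{M(\eps)}=\sup_{\beta\in(0,\infty)^d}\ \min_{i}\
\P\Big(\beta_iX_i\ge e^{-\eps}\max_j\beta_jX_j\Big).
$$
The two numbers agree up to an exponent $1+\eta$ and to factors $C/\eta$ in
the number and in $\eps$. The constant $C$ depends neither on the dimension
nor on the variogram. The number of components of the tropical PCA agrees
with them in the same sense. Up to a factor $e^\eps$, the supremum is a
concave maximization in $\log\beta$, and its solution tells from which
distribution the principal vectors should be drawn.

Our second result, Theorem~\ref{thm:width}, is a minoration of Sudakov type.
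If the projective PCA reaches an error $\eps\le1/4$ with $p$ components, then
the coordinates split into $O(p^{2+\eta})$ clusters of Gaussian width
$O(\eps)$, where the constants depend only on $\eta$. The indicator vectors
of such clusters are principal vectors with error $O(\eps)$. Hence, compared
with clustering, the projective PCA reduces the number of components to about
its square root at best. Smith's model attains this reduction.

Closest to our problem are the max-plus approximations of optimal control.
\cite{GMQ} find the asymptotic error when a single function is approximated
by a maximum of quadratics with a fixed Hessian. \cite{AGLQ} approximate
kernels from below by maxima of separable functions, as we do, and note that
every accuracy is reached with a finite number of them. Exponential lower
bounds for covering the scalar product on the discrete cube by rectangles
are known in communication complexity \citep{CR}. We are not aware of an
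earlier result for arbitrary configurations of points. Our proofs borrow the
passage from oscillatory integrals to sublevel sets \citep{CCW}, the passage
from fractional to integral covers \citep{lovasz}, the balancing of weights
in semi-discrete transport \citep{AHA}, and Gaussian hypercontractivity in
both directions \citep{nelson,borell}.

Section~\ref{sec:found} contains the definitions and the analytic inequality
on which the theorems rest. The theorems are stated and proved in
Section~\ref{sec:main}. Examples follow in Section~\ref{sec:ex}. The appendix
collects the Gaussian inequalities that we use.

\section{Foundations}\label{sec:found}

We first recall the model (Subsection~\ref{sec:HR}) and define the three
numbers to be compared (Subsections~\ref{sec:PCA} and~\ref{sec:rec}).
Subsection~\ref{sec:gap} treats principal vectors and rescalings of the
margins in a common form. Throughout, $c$, $C$ and $C'$ are positive
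universal constants and $C_\eta$ depends only on $\eta$. Their values may
change from line to line.

\subsection{H\"usler--Reiss distributions}\label{sec:HR}

Let $G$ be a standard normal vector in $\R^m$, with density $\varphi$ and
distribution $\gamma$. Let $(\zeta_n,U_n)$ be the points of a Poisson process
on $(0,\infty)\times\R^m$ with intensity $\zeta^{-2}d\zeta\,dx$. For an
integrable function $g\ge0$, the extremal integral
$$
I(g)=\max_n\zeta_n\,g(U_n)
$$
is $1$-Fr\'echet with scale coefficient $\int g$ \citep{deHaan,ST}. The
location $U_n$ of the point that attains $I(g)$ has the density $g/\int g$.

\begin{definition}
Let $v_1,\ldots,v_d\in\R^m$ and $f_i=\varphi(\cdot-v_i)$. The vector $X$ with
$X_i=I(f_i)$ is called a \emph{H\"usler--Reiss vector} with variogram
$|v_i-v_j|^2$.
\end{definition}

Every H\"usler--Reiss distribution with standard Fr\'echet margins arises in
this way, including the degenerate ones. We write $\gamma_i$ for the
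distribution with density $f_i$. Completing the square gives
\begin{equation}\label{eq:hell}
\int f_i^{\,z}f_j^{\,1-z}=\exp\big(-z(1-z)|v_i-v_j|^2/2\big),
\qquad z\in\mathbb C .
\end{equation}
Distances between indices always refer to the points $v_i$. The
\emph{width} of a set $B$ of indices is
$w(B)=\E\max_{j\in B}\ip{v_j}{G}$. Considering two of its points, we see
that $\diam B\le\sqrt{2\pi}\,w(B)$.

\subsection{Projective and tropical PCA}\label{sec:PCA}

For extremal integrals, the variation, the semi-scalar product and the
associated semi-metric of \cite{SR} are
$$
\vari{I(f)}=\int f,\qquad \ip{I(f)}{I(g)}=\int f\wedge g,\qquad
\rho(I(f),I(g))=\int|f-g| .
$$
An approximation of $X$ with principal vectors
$b_1,\ldots,b_p\in[0,\infty)^d\setminus\{0\}$ is a vector
$Y=\bigvee_k I(g_k)\,b_k$, where the $g_k\ge0$ are integrable. We write
$b_{ik}$ for the $i$th coordinate of $b_k$.

\begin{definition}
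The approximation $Y$ is called \emph{projective} if
$\vari{X_i}=\vari{Y_i}+\rho(X_i,Y_i)$ for all $i$. The least $p\ge1$ for
which a projective approximation with $\max_i\rho(X_i,Y_i)\le\eps$ exists is
denoted by $N(\eps)$.
\end{definition}

The condition is equivalent to the normal equations
$\ip{X_i}{Y_i}=\ip{Y_i}{Y_i}$, and also to $b_{ik}g_k\le f_i$ almost
everywhere for all $i$ and $k$. For a vector $b$, the best admissible
function is therefore
$$
g_b=\min_{j:\,b_j>0}f_j/b_j ,
$$
which corresponds to the max-plus projection of \cite{CGQ}. We define the
\emph{gap} of $b$ at the coordinate $i$ as
\begin{equation}\label{eq:gap}
a_i^b=\log\frac{f_i}{b_ig_b}=\max_{j:\,b_j>0}\log\frac{f_i/b_i}{f_j/b_j}\ge0,
\end{equation}
with $a_i^b=\infty$ if $b_i=0$. The best projective approximation with given
principal vectors satisfies
\begin{equation}\label{eq:error}
\rho(X_i,Y_i)=\int\Big(1-\exp\big(-\min_k a_i^{b_k}\big)\Big)\,d\gamma_i .
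\end{equation}
The sum of the errors, which is the criterion of \cite{SR}, is treated in
Subsection~\ref{sec:total}.

\begin{definition}
Let $T(\eps)$ be the least number of vectors whose max-linear span contains,
with probability at least $1/2$, a vector $Y$ with $e^{-\eps}X\le Y\le X$.
\end{definition}

Thus $T(\eps)$ is the number of components of a tropical PCA with median
error at most $\eps$ in Hilbert's projective metric. It asks for accuracy in
all coordinates at the same time, whereas $N(\eps)$ asks for accuracy in the
mean, one coordinate at a time.

\subsection{Near-records}\label{sec:rec}

\begin{definition}
For $\beta\in(0,\infty)^d$, the \emph{near-record probability} of the
coordinate $i$ is
$$
\pi_i(\beta,\eps)=\P\Big(\beta_iX_i\ge e^{-\eps}\max_j\beta_jX_j\Big).
$$
We put $M(\eps)=1/\sup_\beta\min_i\pi_i(\beta,\eps)$.
\end{definition}

\begin{lemma}\label{lem:rec}
Let $Q=\max_j\beta_jf_j$, $K_i=\{\beta_if_i\ge e^{-\eps}Q\}$ and
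$\mu_i(\beta,\eps)=\beta_i\gamma_i(K_i)/\int Q$. Then
$\mu_i\le\pi_i\le e^\eps\mu_i$, and $\log\mu_i$ is a concave function of
$\log\beta$.
\end{lemma}

\begin{proof}
For the inequalities we may assume $\int Q=1$. We have
$\max_j\beta_jX_j=I(Q)$. If the point that attains $I(Q)$ is located in
$K_i$, then $i$ is a near-record. Hence $\pi_i\ge\int_{K_i}Q\ge\mu_i$.
Conversely, if $i$ is a near-record, then the point $(\zeta,x)$ that attains
$X_i$ satisfies $x\in K_i$ and $I(Q)\le e^\eps\zeta\beta_if_i(x)$. By Mecke's
formula, the expected number of such points is at most
$$
\int_{K_i}\int_0^\infty
\exp\Big(-\frac1{e^\eps\zeta\beta_if_i(x)}\Big)\frac{d\zeta}{\zeta^2}\,dx
=e^\eps\mu_i .
$$
Since $\log(f_i/f_j)$ is affine, the set of all $(x,\log\beta)$ with
$x\in K_i$ is convex. Marginals of log-concave functions are log-concave
\citep{prekopa}, so $\beta_i\gamma_i(K_i)$ is log-concave in $\log\beta$. By
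H\"older's inequality, $\int Q$ is log-convex in $\log\beta$.
\end{proof}

In particular, if $e^\eps M(\eps)\le p$, then a vector $\beta$ exists with
\begin{equation}\label{eq:beta}
\int Q=1,\qquad \beta_i\le1,\qquad
\beta_i\gamma_i(K_i)\ge\frac1{2p}\quad\text{for all }i .
\end{equation}

\subsection{Gap systems}\label{sec:gap}

A principal vector $b$ reproduces the coordinate $i$ where $f_i/b_i$ is
nearly minimal. A near-record occurs where $\beta_if_i$ is nearly maximal.
The following notion covers both situations.

\begin{definition}
Let $S$ be a set of indices, $q$ a positive, continuous probability density
and $\varsigma\in\{-1,1\}$. A family of non-negative functions of the form
$a_i=\varsigma\log(f_i/q)+c_i$, $i\in S$, with $c_i\in\R$, is called a
\emph{gap system} on $S$ with density $q$ and sign $\varsigma$.
\end{definition}

In a gap system, $a_i-a_j$ is affine with gradient $\varsigma(v_i-v_j)$.

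\begin{example}\label{ex:gap}
Scale a vector $b$ so that $\int g_b=1$. Then $b_i\le1$, and the $a_i^b$ form
a gap system on the support of $b$ with density $g_b$ and sign $1$. If
$\beta$ satisfies \eqref{eq:beta}, then the functions
$a_i=\log(Q/(\beta_if_i))$ form a gap system with density $Q$ and sign $-1$,
and $K_i=\{a_i\le\eps\}$.
\end{example}

A gap system of either sign generates a whole family of principal vectors.

\begin{lemma}\label{lem:shift}
Let $(a_i)_{i\in S}$ be a gap system, $\sigma>0$ and $z\in\R^m$. Put
$b_i=\exp(-|v_i|^2/2-a_i(z)/\sigma)$ for $i\in S$, and $b_i=0$ otherwise.
Then
$$
a_i^b(x)\le a_i(z+\varsigma\sigma x)/\sigma,\qquad i\in S,\ x\in\R^m .
$$
\end{lemma}

\begin{proof}
We have $\log(f_i(x)/b_i)=\log\varphi(x)+\ip{v_i}{x}+a_i(z)/\sigma$. By
\eqref{eq:gap}, $\sigma a_i^b(x)=\max_{j\in S}(a_i-a_j)(z+\varsigma\sigma x)$.
Now use $a_j\ge0$.
\end{proof}

\begin{lemma}\label{lem:width}
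Let $(a_i)_{i\in S}$ be a gap system and let $B\subset S$ have diameter at
most $\Delta$. Assume that $\gamma_i(a_i\le\eps)\ge e^{-L}$ for all $i\in B$,
and put $h=\eps+\Delta\sqrt{2L}+\Delta^2$. Then $w(B)\le h$ and
$(a_i-a_j)(v_l)\le h$ for all $i,j,l\in B$.
\end{lemma}

\begin{proof}
The function $F_i=\max_{j\in B}(a_i-a_j)$ is convex, $\Delta$-Lipschitz and
at most $a_i$. The concentration inequality \eqref{eq:conc} yields
$\E F_i(v_i+G)\le\eps+\Delta\sqrt{2L}$. Hence $\E F_i(v_l+G)\le h$ for all
$i,l\in B$, and Jensen's inequality gives the second assertion. For the first
one, fix $l$ and let $i\in B$ maximize $a_i(v_l)$. Then
$F_i(v_l+G)\ge\max_{j\in B}\varsigma\ip{v_i-v_j}{G}$, and the right-hand side
has the mean $w(B)$.
\end{proof}

The next inequality is the core of the paper. Among $n$ separated indices,
only about $\sqrt n$ can have a small gap on average, whatever the constants
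$c_i$ are. For bounds in the opposite direction on the number of near-maxima
of a Gaussian field, see \cite{DEZ}.

\begin{proposition}\label{prop:sqrt}
Let $(a_j)_{j\in S}$ be a gap system with density $q$, let $n\ge2$, $\eps>0$
and $0<\theta<1/4$. Let $B\subset S$ consist of at most $n$ indices with
mutual distances at least $\delta=\eps/(\theta^2\sqrt{\log n})$. Then
$$
\sum_{j\in B}\int_{\{a_j\le\eps\}}\sqrt{f_jq}\ \le\ \sqrt2\,n^{1/2+2\theta}.
$$
\end{proposition}

\begin{proof}
Consider
$$
F(z)=\sum_{j\in B}\int\sqrt{f_jq}\;e^{-za_j},\qquad\operatorname{Re}z\ge0 .
$$
Since $a_j\ge0$ and $\int\sqrt{f_jq}\le1$, the function $F$ is continuous,
bounded by $n$ and analytic in the open half-plane. On the imaginary axis,
the unknown density $q$ contributes only a phase that is common to all $j$:
$$
F(\ii t)=\int q^{1/2+\ii\varsigma t}\sum_{j\in B}
e^{-\ii tc_j}f_j^{1/2-\ii\varsigma t}.
$$
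By the Cauchy--Schwarz inequality and \eqref{eq:hell},
$$
|F(\ii t)|^2\le\sum_{j,l\in B}
\exp\Big(-\Big(\frac14+t^2\Big)\frac{|v_j-v_l|^2}2\Big)
\le n+n^2e^{-t^2\delta^2/2}.
$$
This is at most $2n$ for $|t|\ge t_0=\sqrt{2\log n}/\delta$.

Put $s=\theta\log(n)/\eps$, so that $t_0/s=\sqrt2\,\theta$. Seen from $s$,
the segment from $-\ii t_0$ to $\ii t_0$ has the harmonic measure
$\omega=(2/\pi)\arctan(t_0/s)\le\theta$. The function $\log|F|$ is
subharmonic and bounded above, so it is dominated by the Poisson integral of
its boundary bounds. This is the two-constants theorem \citep{ransford}, and
it gives
$$
F(s)\le n^{\omega}(2n)^{(1-\omega)/2}\le\sqrt2\,n^{1/2+\theta}.
$$
The sum in the assertion is at most $e^{s\eps}F(s)=n^\theta F(s)$.
\end{proof}

\section{The number of components}\label{sec:main}

\begin{theorem}\label{thm:main}
A universal constant $C$ exists such that, for every H\"usler--Reiss vector
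of any dimension, all $\eps\in(0,1/4]$ and all $\eta\in(0,1]$,
\begin{align}
T(C\eps/\eta)&\le (C/\eta)\,N(\eps)^{1+\eta},\label{eq:NT}\\
M(\eps)&\le 2\,T(\eps),\label{eq:TM}\\
N(C\eps/\eta)&\le (C/\eta)\,M(\eps)^{1+\eta}.\label{eq:MN}
\end{align}
\end{theorem}

Since $C$ is universal, $\eta$ may depend on the distribution. If the number
on the right-hand side is $p$, the choice $\eta=1/\log(3p)$ loses only a
factor of order $\log(3p)$ in the number and in the error.

Let $W(\eps)$ be the least number of sets of width at most $\eps$ that cover
$\{1,\ldots,d\}$. By the majorizing measure theorem \citep{talagrand}, the
width has an explicit description in terms of the distances, up to universal
factors.

\begin{theorem}\label{thm:width}
For every H\"usler--Reiss vector of any dimension, all $\eps\in(0,1/4]$ and
all $\eta\in(0,1]$,
$$
N(3\eps)\le W(\eps)\qquad\text{and}\qquad
W(C_\eta\eps)\le C_\eta\,N(\eps)^{2+\eta}.
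$$
\end{theorem}

Example~\ref{ex:smith} shows that no exponent below $2$ is possible. Both
theorems are proved in the next four subsections. There, $p\ge1$ is an
integer and $L=\log(2p)$.

\subsection{Cells of small width}

Assume that $N(\eps)\le p$ and $\eps\le1/4$. Let $b_1,\ldots,b_p$ be
corresponding principal vectors and
$$
K_{ik}=\{a_i^{b_k}\le4\eps\}.
$$
Since $1-e^{-4\eps}\ge2\eps$, Equation \eqref{eq:error} and Markov's
inequality give
\begin{equation}\label{eq:half}
\gamma_i\Big(\bigcup_kK_{ik}\Big)\ge\frac12\quad\text{for all }i .
\end{equation}

\begin{proposition}\label{prop:cells}
\begin{enumerate}
\item If $N(\eps)\le p$ and $\eps\le1/4$, then the indices can be partitioned
into at most $(5p)^5$ cells of diameter at most $C\eps/\sqrt L$ and width at
most $C\eps$.
\item If $e^\eps M(\eps)\le p$, $\eps>0$ and $\eta\in(0,1]$, then the indices
can be partitioned into at most $(3p)^{2+\eta}$ cells of diameter at most
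$C_\eta\eps/\sqrt L$ and width at most $C_\eta(\eps+\eps^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Scale the $b_k$ as in Example~\ref{ex:gap}. On $K_{ik}$ we have
$f_i\le e\,g_{b_k}$, and so $f_i\le(e f_ig_{b_k})^{1/2}$. Let $n=(5p)^4$,
$\theta=1/8$ and $\delta=4\eps/(\theta^2\sqrt{\log n})$. Suppose that $n$
indices have mutual distances at least $\delta$. Sum \eqref{eq:half} over
them and apply Proposition~\ref{prop:sqrt}, with $4\eps$ in place of $\eps$,
to each $b_k$. This gives $n/2\le p\sqrt{2e}\,n^{3/4}$, which is false
because $2\sqrt{2e}<5$. Hence a maximal $\delta$-separated set has fewer than
$n$ elements. Its Voronoi cells have diameter at most
$2\delta\le C\eps/\sqrt L$.

By \eqref{eq:half}, each $i$ has a label $k$ with
$\gamma_i(K_{ik})\ge e^{-L}$. Split the cells according to these labels.
Lemma~\ref{lem:width} bounds the widths of the resulting cells.

2. Take $\beta$ as in \eqref{eq:beta}. Then $\beta_if_i\le\sqrt{f_iQ}$.
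Define $\theta$ by $2/(1-4\theta)=2+\eta$, and let
$n=\lfloor(3p)^{2+\eta}\rfloor+1$ and $\delta=\eps/(\theta^2\sqrt{\log n})$.
If $n$ indices had mutual distances at least $\delta$,
Proposition~\ref{prop:sqrt} would give $n/(2p)\le\sqrt2\,n^{1/2+2\theta}$.
This means $n\le(2\sqrt2\,p)^{2+\eta}$, which is false. Take the Voronoi
cells of a maximal $\delta$-separated set. Since $\gamma_i(K_i)\ge e^{-L}$
for all $i$, Lemma~\ref{lem:width} applies to them without any splitting.
\end{proof}

\subsection{From the projective to the tropical PCA}

We now improve accuracy in the mean to simultaneous accuracy. Each principal
vector is replaced by a few randomly shifted versions.
Proposition~\ref{prop:cells} ensures that only polynomially many coordinates
have to be controlled.

\begin{proposition}\label{prop:uniform}
Let $N(\eps)\le p$, $\eps\le1/4$ and $\eta\in(0,1]$. Then there are at most
$(C/\eta)p^{1+\eta}$ vectors whose span contains, with probability at least
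$1-1/(2p)$, a vector $Y$ with $e^{-C\eps/\eta}X\le Y\le X$.
\end{proposition}

\begin{proof}
Let $S$ contain one representative of each cell of
Proposition~\ref{prop:cells}.1. Let $n=\#S$ and $\alpha=1/(12pn)$, so that
$\log(n/\alpha)\le CL$. Let $\sigma\in(0,1/2]$ and $r=\sqrt{1-\sigma^2}$.

\emph{Step 1: localization.}
Let $S_k=\{i\in S:\gamma_i(K_{ik})\ge1/(4p)\}$, and discard $k$ if $S_k$ is
empty. By \eqref{eq:half}, the set $D_i=\bigcup_{k:\,i\in S_k}K_{ik}$
satisfies $\gamma_i(D_i)\ge1/4$ for each $i\in S$. Set the coordinates of
$b_k$ outside $S_k$ to zero, and scale the new vector so that $g_k=g_{b_k}$
is a probability density. By \eqref{eq:gap}, its gaps $a_{ik}$, $i\in S_k$,
are still at most $4\eps\le1$ on $K_{ik}$. Therefore
$$
1\ge b_{ik}=\int f_ie^{-a_{ik}}\ge\frac1{4ep},\qquad i\in S_k .
$$
For $i,j\in S_k$, Equation \eqref{eq:hell} gives
$\exp(-|v_i-v_j|^2/8)=\int\sqrt{f_if_j}\ge\sqrt{b_{ik}b_{jk}}$. Hence
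\begin{equation}\label{eq:local}
|v_i-v_j|^2\le CL,\qquad i,j\in S_k .
\end{equation}
Fix a point $o_k\in\{v_j:j\in S_k\}$. For $y\in\R^m$ put
$$
\Psi_{k,y}(x)=o_k+r(y-o_k)+\sigma(x-o_k).
$$
By Lemma~\ref{lem:shift}, a vector $b(k,y)$ with support $S_k$ exists whose
gap at $i\in S_k$ is at most $4\eps/\sigma$ in every point $x$ with
$\Psi_{k,y}(x)\in K_{ik}$.

\emph{Step 2: the probability of success.}
Fix $i\in S$. Call $u\in\R^m$ regular if
$$
|\ip{v_i-v_j}{u}|\le|v_i-v_j|\sqrt{2\log(64n/\alpha)}\quad
\text{for all }j\in S .
$$
The irregular vectors have $\gamma$-measure at most $\alpha/32$. If $u$ is
regular and $i,j\in S_k$, then $|\ip{v_i-v_j}{u}|\le CL$ by \eqref{eq:local}.
Apply Lemma~\ref{lem:reverse} to the set $D_i-v_i$, and note that
$\alpha\le\alpha^{2\sigma}$. It follows that all $\xi$ outside a set of
$\gamma$-measure at most $2\alpha$ are regular and satisfy
\begin{equation}\label{eq:good}
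\gamma\{u\text{ regular}:\ v_i+ru+\sigma\xi\in D_i\}
\ge\frac{\alpha^{2\sigma}}{16}-\frac\alpha{32}\ge\frac{\alpha^{2\sigma}}{32}.
\end{equation}
Fix such a $\xi$ and let $x=v_i+\xi$. For each $k$ with $i\in S_k$,
substitute
$$
y=v_i+u-t_k,\qquad t_k=\frac{r+\sigma-1}{r}\,(v_i-o_k).
$$
The coefficient in $t_k$ lies in $[0,2\sigma]$, and
$x':=\Psi_{k,y}(x)=v_i+ru+\sigma\xi$.

Assume that $u$ is regular and $x'\in K_{ik}$. We have
$y-x'=(1-r)u-\sigma\xi-t_k$ and $0\le1-r\le\sigma$. Since $a_{ik}$ is a
maximum of affine functions with gradients $v_i-v_j$, $j\in S_k$,
$$
a_{ik}(y)\le a_{ik}(x')+\max_{j\in S_k}\ip{v_i-v_j}{y-x'}\le1+C\sigma L .
$$
Further, $f_i(y)=\varphi(u)\exp(\ip{t_k}{u}-|t_k|^2/2)\ge
e^{-C\sigma L}\varphi(u)$. Together,
$$
g_k(y)=f_i(y)\,e^{-a_{ik}(y)}/b_{ik}\ge e^{-1-C\sigma L}\varphi(u).
$$
Every $u$ that is counted in \eqref{eq:good} satisfies our assumption for at
least one $k$. Consequently,
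\begin{equation}\label{eq:success}
\sum_{k:\,i\in S_k}\int g_k(y)\,\mathbf 1\{\Psi_{k,y}(x)\in K_{ik}\}\,dy
\ \ge\ c\,e^{-C\sigma L}=:\tau .
\end{equation}

\emph{Step 3: sampling.}
Draw $\ell=\lceil\tau^{-1}\log(1/\alpha)\rceil$ points $y$ from each density
$g_k$, all independently, and form the vectors $b(k,y)$. Let $E_i$ be the set
of all $x$ in which the gaps at $i$ of all these vectors exceed
$4\eps/\sigma$. By \eqref{eq:success}, a point $x$ as in Step~2 belongs to
$E_i$ with probability at most $e^{-\ell\tau}\le\alpha$. So the expectation
of $\sum_{i\in S}\gamma_i(E_i)$ is at most $3\alpha n=1/(4p)$. Fix a sample
for which the sum does not exceed this bound.

Let $Y'$ be the best projective approximation with these vectors. Then
$Y_i'\le X_i$. Moreover $Y_i'\ge e^{-4\eps/\sigma}X_i$, unless the point that
attains $X_i$ is located in $E_i$. With probability at least $1-1/(4p)$,
these bounds hold for all $i\in S$.

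\emph{Step 4: the remaining coordinates.}
Let $B$ be the cell of $i\in S$ and $H=\max_{j\in B}|\log(f_j/f_i)|$. The
function $H$ has the Lipschitz constant $\diam B\le C\eps/\sqrt L$, and
$$
\int H\,d\gamma_i\le2w(B)+(\diam B)^2/2\le C\eps .
$$
By \eqref{eq:conc}, $\int e^{2H}d\gamma_i\le C$. By \eqref{eq:conc} again,
the Cauchy--Schwarz inequality and $\log(1/\alpha)\le CL$, a sufficiently
large universal constant $C'$ satisfies
$$
\int_{\{H>C'\eps\}}f_i\,e^{H}\le\alpha .
$$
The points that attain $X_i$ and $\max_{j\in B}X_j$ both have locations with
densities at most $f_ie^H$. If both locations are in $\{H\le C'\eps\}$, then
$e^{-C'\eps}X_i\le X_j\le e^{C'\eps}X_i$ for all $j\in B$. This holds in all
cells with probability at least $1-2\alpha n\ge1-1/(4p)$.

Extend the vectors of Step~3 from $S$ to all indices so that they are
constant on the cells. The vector with $Y_j=e^{-C'\eps}Y_i'$ for $j$ in the
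cell of $i$ belongs to their span. With probability at least $1-1/(2p)$, it
satisfies $e^{-2C'\eps-4\eps/\sigma}X\le Y\le X$. The number of vectors is at
most $p\ell\le CLp\,e^{C\sigma L}$. Finally, let $\sigma$ be a sufficiently
small universal multiple of $\eta$, and use $L\le(2/\eta)e^{\eta L/2}$.
\end{proof}

This proves \eqref{eq:NT}.

\subsection{From the tropical PCA to near-records}

The next lemma uses no Gaussian structure. It balances the scores so that
each of them is the largest one equally often, as in semi-discrete transport
\citep{AHA}.

\begin{lemma}\label{lem:hub}
Let $t_1,\ldots,t_d\in[0,\infty)$, and let $\Omega$ be an event of positive
probability. Assume that, on $\Omega$, the span of $b_1,\ldots,b_p$ contains
a vector $Y$ with $e^{-t_i}X_i\le Y_i\le X_i$ for all $i$. Then some
$\beta\in(0,\infty)^d$ satisfies $\pi_i(\beta,t_i)\ge\P(\Omega)/p$ for all
$i$.
\end{lemma}

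\begin{proof}
Let $Z_k=\min_{i:\,b_{ik}>0}X_i/b_{ik}$. The largest vector of the span below
$X$ is $\bigvee_kZ_kb_k$, so we may take this vector as $Y$. The variables
$\log Z_k$ are integrable. The convex function
$$
s\mapsto\E\Big[\max_k(s_k+\log Z_k)\,\Big|\,\Omega\Big]-\frac1p\sum_ks_k,
\qquad s\in\R^p,
$$
does not change if the same constant is added to all $s_k$. Up to an additive
constant, it is at least $\max_ks_k-p^{-1}\sum_ks_k$. So it has a minimizer
$s$; put $c_k=e^{s_k}$. The partial derivatives from the right are
non-negative at $s$, that is,
$$
\P\Big(c_kZ_k=\max_lc_lZ_l\,\Big|\,\Omega\Big)\ge\frac1p
\quad\text{for all }k .
$$
Define $\beta_i=e^{-t_i}\min_kc_k/b_{ik}$. This is finite because $Y_i>0$ on
$\Omega$. On $\Omega$ we have
$\beta_jX_j\le e^{t_j}\beta_jY_j\le\max_lc_lZ_l$ for all $j$. If $k$ attains
the minimum in the definition of $\beta_i$, then
$\beta_iX_i\ge\beta_ib_{ik}Z_k=e^{-t_i}c_kZ_k$. Hence $i$ is a near-record
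whenever $\Omega$ occurs and $c_kZ_k$ is maximal.
\end{proof}

This proves \eqref{eq:TM}.

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Let $b$ be the indicator vector of a set $B$ and $i\in B$. Then
\begin{equation}\label{eq:ind}
a_i^b(v_i+G)\le\max_{j\in B}\ip{v_i-v_j}{G}+(\diam B)^2/2 .
\end{equation}
If $w(B)\le\eps$, the mean of the right-hand side is at most
$\eps+\pi\eps^2\le3\eps$. Now \eqref{eq:error} gives the first inequality.

By \eqref{eq:NT} and Lemma~\ref{lem:hub}, we have
$M(\eps')\le C_\eta N(\eps)^{1+\eta}$ for $\eps'=C\eps/\eta\le C_\eta$.
Proposition~\ref{prop:cells}.2 with $p=\lceil e^{\eps'}M(\eps')\rceil$ yields
$W(C_\eta\eps)\le C_\eta N(\eps)^{(1+\eta)(2+\eta)}$. Replace $\eta$ by
$\eta/4$.
\end{proof}

\subsection{From near-records to principal vectors}

A reflection turns near-maxima into near-minima. Together with random shifts,
it produces principal vectors from the single vector $\beta$.

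\begin{proof}[Proof of \eqref{eq:MN}]
Let $p=\lceil e^\eps M(\eps)\rceil\le3M(\eps)$. Take $\beta$ as in
\eqref{eq:beta} and its gap system $(a_i)$ from Example~\ref{ex:gap}. Let
$\alpha=(2p)^{-23}$, $\sigma\in(0,1/2]$, $r=\sqrt{1-\sigma^2}$ and
$\kappa=(1+\sigma)/r$. Then $1\le\kappa^2\le1+4\sigma$.

\emph{Step 1: cells.}
Proposition~\ref{prop:cells}.2, with $1$ in place of $\eta$, gives at most
$(3p)^3$ cells of diameter at most $C\eps/\sqrt L$ and width at most $C\eps$.
Choose a representative $i=i(B)$ in each cell $B$. The function
$\max_{j\in B}(a_j-a_i)$ has the Lipschitz constant $\diam B$. By
Lemma~\ref{lem:width}, its mean under $\gamma_i$ is at most $C\eps$. By
\eqref{eq:conc}, it is at most $C'\eps$ outside a set of $\gamma_i$-measure
at most $1/(4p)$. In view of \eqref{eq:beta}, the set
$$
K_B=\{x:\ a_j(x)\le(C'+1)\eps\text{ for all }j\in B\}
$$
satisfies $\beta_i\gamma_i(K_B)\ge1/(4p)$.

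\emph{Step 2: random principal vectors.}
Let $y$ have the density proportional to
\begin{equation}\label{eq:sample}
\max_j\beta_j^{\kappa^2}\varphi(y-\kappa v_j).
\end{equation}
By Lemma~\ref{lem:dilate}, this density is at least
$\beta_i^{\kappa^2}\varphi(y-\kappa v_i)$. Let $b(y)$ be the vector of
Lemma~\ref{lem:shift} for $z=ry$. Its gaps at all $j\in B$ are at most
$C\eps/\sigma$ in every point $x$ with $ry-\sigma x\in K_B$.

For $x=v_i+\xi$ and $y=\kappa v_i+u$ we have $ry-\sigma x=v_i+ru-\sigma\xi$.
By Lemma~\ref{lem:reverse}, all $x$ outside a set of $\gamma_i$-measure at
most $\alpha$ satisfy
$$
\P(ry-\sigma x\in K_B)\ge
\beta_i^{\kappa^2}\gamma_i(K_B)^{1+2\sigma}\alpha^{2\sigma}
\ge(4p)^{-1-4\sigma}\alpha^{2\sigma}=:\tau .
$$
Draw $\ell=\lceil\tau^{-1}\log(1/\alpha)\rceil\le CLp\,e^{C\sigma L}$
independent points $y$. Let $E_B$ be the set of all $x$ with
$ry-\sigma x\notin K_B$ for each of them. The expectation of
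$\sum_B\gamma_{i(B)}(E_B)$ is at most $2\alpha(3p)^3\le p^{-20}$. Fix a
sample for which the sum does not exceed $p^{-20}$. By the Cauchy--Schwarz
inequality and \eqref{eq:hell},
\begin{equation}\label{eq:rare}
\gamma_j(E_B)\le e^{(\diam B)^2/2}\,\gamma_{i(B)}(E_B)^{1/2}\le Cp^{-10},
\qquad j\in B .
\end{equation}

\emph{Step 3: the exceptional sets.}
The bound \eqref{eq:rare} may be much larger than $\eps$. We therefore add a
few coarse principal vectors. If $|v_i-v_j|\ge32p^2\eps$, then $K_i\cap K_j$
lies in a slab of thickness $1/(16p^2)$, so that
$\gamma_i(K_i\cap K_j)\le1/(32p^2)$. Suppose that $4p$ indices had such
mutual distances. Integrating $Q\ge\beta_if_i$ over the part of each $K_i$
that meets none of the other $4p-1$ sets, we would get
$$
1=\int Q\ge4p\Big(\frac1{2p}-\frac{4p}{32p^2}\Big)=\frac32 .
$$
Hence the indices can be partitioned into fewer than $4p$ sets $V$ of
diameter at most $64p^2\eps$. Each $V$ is covered by the cells of Step~1, and
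so
$$
w(V)\le\sum_B\big(w(B)+\diam V\big)\le Cp^5\eps .
$$
Add the indicator vectors of the sets $V$ to the principal vectors. If $b$ is
the indicator vector of $V$ and $j\in V$, then \eqref{eq:ind} and
\eqref{eq:conc} show that $\min(1,a_j^b)$ has a norm of at most
$w(V)+2\diam V\le Cp^5\eps$ in $L^2(\gamma_j)$.

For $j\in B$, split the integral \eqref{eq:error} into the complement of
$E_B$ and $E_B$ itself. By \eqref{eq:rare},
$$
\rho(X_j,Y_j)\le C\eps/\sigma+Cp^5\eps\,\gamma_j(E_B)^{1/2}\le C\eps/\sigma .
$$
We have used at most $\ell+4p$ vectors. Choose $\sigma$ as at the end of the
proof of Proposition~\ref{prop:uniform}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
By Lemma~\ref{lem:rec}, a suitable $\beta$ is found by maximizing the concave
function $\min_i\log\mu_i$ of $\log\beta$. Up to scalar factors, the random
principal vectors are
$$
b_i(y)=e^{-|v_i|^2/2}\big(\beta_if_i(ry)\big)^{1/\sigma},
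$$
with $y$ drawn from \eqref{eq:sample}. So their logarithms are one fixed
profile plus a random linear function of $v_i$. The cells of Step~1 enter
only the analysis.
\end{remark}

\subsection{The total error}\label{sec:total}

Let $\lambda_i>0$ with $\sum_i\lambda_i=1$. The associated semi-metric
between $(\lambda_iX_i)$ and $(\lambda_iY_i)$ is
$\sum_i\lambda_i\rho(X_i,Y_i)$. Let $\mathcal E_p$ be its infimum over all
projective approximations with $p$ principal vectors. This is the unexplained
fraction of the variation of a H\"usler--Reiss vector with arbitrary scale
coefficients. Its counterpart in terms of near-records is
$$
\mathcal D_p=\inf\Big\{\sum_i\lambda_i\min(t_i,1):\
\pi_i(\beta,t_i)\ge1/p\text{ for all }i\Big\},
$$
where we admit all $\beta\in[0,\infty)^d\setminus\{0\}$ and
$t\in[0,\infty]^d$.

\begin{corollary}\label{cor:total}
For every H\"usler--Reiss vector, all $\eta\in(0,1]$ and all integers $p\ge1$
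and $p'\ge(C/\eta)p^{1+2\eta}$,
$$
\mathcal E_{p'}\le\frac C\eta\big(\mathcal D_p+2^{-p^\eta}\big)
\qquad\text{and}\qquad
\mathcal D_{p'}\le\frac C\eta\big(\mathcal E_p+2^{-p^\eta}\big).
$$
\end{corollary}

\begin{proof}
Let $J=\lceil p^\eta\rceil\le p$. Given numbers $t_i\ge0$, put
$V_h=\{i:t_i\le2^{-h}\}$ for $h=2,\ldots,J+1$. For $i\in V_2$, the largest
$h=h(i)$ with $i\in V_h$ satisfies $2^{-h(i)}\le2t_i+2^{-J}$. For
$i\notin V_2$ we accept the loss $1\le4\min(t_i,1)$. In particular, we may
assume that $V_2$ is not empty.

First, let $(\beta,t)$ be admissible for $\mathcal D_p$. Then $\beta_i>0$ on
$V_2$, and the subvector of $X$ indexed by $V_h$ satisfies $M(2^{-h})\le p$.
Apply \eqref{eq:MN} to each non-empty $V_h$, extend the principal vectors by
zeros and use all of them. The error at $i\in V_2$ is at most
$(C/\eta)2^{-h(i)}$. This gives the first inequality.

Second, let $t_i=\rho(X_i,Y_i)$ for a projective approximation with $p$
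principal vectors. The subvector indexed by $V_h$ satisfies
$N(2^{-h})\le p$. Apply Proposition~\ref{prop:uniform} to each non-empty
$V_h$. The resulting events occur simultaneously with probability at least
$1-J/(2p)\ge1/2$. Now apply Lemma~\ref{lem:hub} on $V_2$ to all the vectors
obtained, with the tolerances $(C/\eta)2^{-h(i)}$. Outside $V_2$, take
$\beta_i=0$ and an infinite tolerance. This gives the second inequality.
\end{proof}

\section{Examples: homogeneous and low rank variograms}\label{sec:ex}

Call $X$ \emph{homogeneous} if the permutations of the indices that preserve
the variogram act transitively. A stationary Brown--Resnick field on a
discrete torus is an example. In this case no optimization is needed.

\begin{corollary}\label{cor:hom}
If the H\"usler--Reiss vector $X$ is homogeneous, then
$$
M(\eps)\le\frac{d}{\E\,\#\{i:X_i\ge e^{-\eps}\max_jX_j\}}\le e^\eps M(\eps).
$$
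\end{corollary}

\begin{proof}
A permutation that preserves the variogram is induced by an isometry of
$\R^m$. So the concave function $\min_i\log\mu_i$ of $\log\beta$ is invariant
under these permutations, and also under adding constants. Averaging
$\log\beta$ over the group shows that $\beta=(1,\ldots,1)$ is a maximizer.
For this $\beta$, all $\pi_i$ equal the reciprocal of the middle term. The
assertion follows from Lemma~\ref{lem:rec}.
\end{proof}

Hence, in the sense of Theorem~\ref{thm:main}, the number of components of a
homogeneous field is the reciprocal of the mean fraction of sites at which
the field is close to its maximum.

\begin{example}\label{ex:smith}
Let $m=1$ and $v_i=i/d$, which is Smith's model on a grid in $[0,1]$. Let
$1/d\le\eps\le1/4$. For $\beta=(1,\ldots,1)$ we have $\int Q\le2$, and $K_i$
contains the interval of radius $\sqrt{2\eps}$ around $v_i$. Thus
$M(\eps)\le C\eps^{-1/2}$, and Theorem~\ref{thm:main} gives
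$N(C\eps/\eta)\le C_\eta\eps^{-(1+\eta)/2}$. On the other hand, a set of
width at most $\eps'\ge\eps$ has diameter at most $\sqrt{2\pi}\,\eps'$, so
that $W(\eps')\ge c/\eps'$. Letting $\eps\to0$ shows that
Theorem~\ref{thm:width} fails for every exponent below~$2$.
\end{example}

\begin{example}\label{ex:cube}
Let the $v_i$ be the $2^m$ points of $\{-m^{-1/2},m^{-1/2}\}^m$. The
variogram is bounded by $4$, and the classic PCA reproduces the Gaussian
vector $(\ip{v_i}{G})_i$ exactly with $m$ components. By the
Gilbert--Varshamov bound, at least $e^{cm}$ of the points have mutual
distances at least $1$. By Sudakov's inequality, a set of width at most $C$
contains at most $C'$ of these. Theorem~\ref{thm:width} gives
$N(1/4)\ge ce^{cm}$. So a variogram of low rank does not imply a small number
of projective components.
\end{example}

\section{Discussion}

For H\"usler--Reiss distributions, the function $M$ takes over the task of
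the eigenvalues: it tells, up to the losses in Theorem~\ref{thm:main}, how
many components the projective PCA needs. The maximizing vector $\beta$ takes
over the task of the eigenvectors. \cite{SR} point out that their PCA and the
tropical PCA are different optimization problems. For these distributions and
projective approximations, the two nevertheless need about the same number of
components.

The scores $I(g_b)$ are in general not functions of $X$. However, the
observable scores $Z_k$ in the proof of Lemma~\ref{lem:hub} satisfy
$Z_k\ge I(g_{b_k})$. So the reconstruction $\bigvee_kZ_kb_k$ lies between $Y$
and $X$, and it is at least as accurate as $Y$ in every realization.

Our upper bounds hold for the unrestricted PCA of \cite{SR} as well, since it
minimizes over a larger class. The lower bounds do not. If the $v_i$ are
orthogonal and of length $\eps$, then $\rho(X_i,X_1)\le2\eps$ for all $i$, so
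that one unrestricted component suffices for this error. By
Theorem~\ref{thm:width}, however, $N(1/4)\to\infty$ as $d\to\infty$. The
proof of Proposition~\ref{prop:sqrt} needs gaps that are non-negative
everywhere, and we have no substitute for it when the approximation may
exceed $X$.

Several further questions remain. We do not know whether
Theorems~\ref{thm:main} and~\ref{thm:width} hold with the exponents $1$
and~$2$ and universal constants. The number $M(\eps)$ is defined for every
max-stable vector, and \eqref{eq:TM} remains true, so it is natural to ask
for the other two inequalities in the extremal-$t$ family. Finally, we have
not analysed the running time of the construction, nor the estimation of $M$
and $\beta$ from data.

\appendix

\section{An analytic excursion: Gaussian inequalities}

Let $F:\R^m\to\R$ be $\Delta$-Lipschitz and $\bar F=F(G)-\E F(G)$. Then, for
$s\in\R$ and $t>0$,
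\begin{equation}\label{eq:conc}
\E\bar F^2\le\Delta^2,\qquad \E e^{s\bar F}\le e^{s^2\Delta^2/2},\qquad
\P(\pm\bar F\ge t)\le e^{-t^2/(2\Delta^2)} .
\end{equation}
Sudakov's inequality states that $n$ points with mutual distances at least
$\delta$ have a width of at least $c\delta\sqrt{\log n}$. See \cite{BLM} for
both facts. The following two lemmas are direct consequences of
hypercontractivity.

\begin{lemma}\label{lem:reverse}
Let $A\subset\R^m$ be measurable, $\alpha\in(0,1)$, $\sigma\in(0,1/2]$ and
$r=\sqrt{1-\sigma^2}$. For either choice of the sign, all $\xi$ outside a set
of $\gamma$-measure at most $\alpha$ satisfy
$$
\gamma\{u:\ ru\pm\sigma\xi\in A\}\ge\gamma(A)^{1+2\sigma}\alpha^{2\sigma}.
$$
\end{lemma}

\begin{proof}
By symmetry, it suffices to consider the positive sign. Let $G$ and $G'$ be
jointly normal standard vectors with $\E\,G'G^\top=\sigma\,\mathrm{id}$. The
reverse hypercontractive inequality of \cite{borell}, in the form for two
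functions used by \cite{MORSS}, states that
$\E f(G)g(G')\ge\|f\|_{s}\|g\|_{t}$ for $f,g\ge0$ and $s,t\in(0,1)$ with
$(1-s)(1-t)\ge\sigma^2$. The norms refer to $\gamma$. Take $s=t=1-\sigma$ and
note that $1/(1-\sigma)\le1+2\sigma$. For the set $D$ of all $\xi$ that
violate the asserted inequality, we get
$$
\int_D\gamma\{u:\ ru+\sigma\xi\in A\}\,\gamma(d\xi)
\ge\big(\gamma(A)\gamma(D)\big)^{1+2\sigma}.
$$
If $\gamma(D)>\alpha$, this contradicts the definition of $D$.
\end{proof}

\begin{lemma}\label{lem:dilate}
If $\int\max_j\beta_jf_j=1$ and $\kappa\ge1$, then
$\int\max_j\beta_j^{\kappa^2}\varphi(y-\kappa v_j)\,dy\le1$.
\end{lemma}

\begin{proof}
The function $\psi(x)=\max_j(\log\beta_j+\ip{v_j}{x}-|v_j|^2/2)$ is convex,
and $\E e^{\psi(G)}=1$. The integral in the assertion equals
$\E\exp(\kappa^2\psi(G/\kappa))$. Let
$Ph(x)=\E h(x/\kappa+\sqrt{1-\kappa^{-2}}\,G)$. By \cite{nelson},
$\|Ph\|_{t}\le\|h\|_{s}$ for $s>1$ and $t=1+\kappa^2(s-1)$. For
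$h=e^{\psi/s}$, Jensen's inequality gives $Ph(x)\ge\exp(\psi(x/\kappa)/s)$.
Hence $\E\exp((t/s)\psi(G/\kappa))\le1$. Let $s\to\infty$ and apply Fatou's
lemma.
\end{proof}

\end{document}
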